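# Subspaces Generated by Independent Random Centers for Analytic Mercer Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well independent random centers generate a reproducing kernel Hilbert space (RKHS). Consider any real analytic Mercer kernel of infinite rank on a compact subanalytic set of dimension $k$. We show that, with high probability, $(1+\varepsilon)N$ independent centers attain the $N$th Kolmogorov width raised to the power $1-O_\varepsilon(N^{-1/k}\log^3N)$. The sampling distribution depends on the kernel, $N$ and $\varepsilon$. No logarithmic oversampling and no assumption on the spectrum are needed, and an example shows that the power $N^{-1/k}$ is optimal. The proof rests on a sampling inequality which also covers periodic Gevrey kernels and trigonometric polynomials with arbitrary frequency sets. For a prescribed bounded positive density on a cube and an analytic kernel of infinite rank with positive diagonal, we bracket the error, on the logarithmic scale, by solutions of a deterministic equation.

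**Keywords** Reproducing kernel Hilbert space · Analytic Mercer kernel · Random sampling · Kolmogorov width · Leverage score · Learning theory

**Mathematics Subject Classification** 68T05 · 41A46 · 46E22 · 94A20

## 1 Introduction

Most kernel algorithms return a combination of fundamental functions placed at finitely many centers. In learning theory these centers are usually drawn independently at random. The accuracy of the algorithm is then limited by how much of the RKHS the chosen functions span.

Let $K$ be a *Mercer kernel* on a compact set $X\subset\mathbb R^n$, that is, a continuous, symmetric, positive semidefinite kernel. Its RKHS $\mathcal H_K$ (see [2]) is generated by the functions $K_x=K(x,\cdot)$, and $f(x)=\langle f,K_x\rangle_K$ for $f\in\mathcal H_K$. For $\overline x\subset X$ put $\mathcal H_{K,\overline x}=\overline{\operatorname{span}}\{K_x:x\in\overline x\}$.

Sun and Zhou [18] considered analytic kernels $\varphi(|x-y|^2)$. They proved that on an interval every infinite set generates $\mathcal H_K$. In several variables this fails, for example for Gaussians when $\overline x$ lies on an algebraic variety, and they asked which sets do generate. They also bounded the capacity of $\mathcal H_K$. Here we join these two topics and compare the subspace generated by a random sample with the best subspace of about the same dimension.

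**Definition 1** The *error* of a finite set $\overline x\subset X$ is
$$\mathcal E(\overline x)=\max_{x\in X}\operatorname{dist}(K_x,\mathcal H_{K,\overline x})=\sup\{\|f\|_\infty:\|f\|_K\le1,\ f|_{\overline x}=0\}.\tag{1.1}$$
The *Kolmogorov width* is $d_N=\inf_W\max_{x\in X}\operatorname{dist}(K_x,W)$, where $W$ runs over the subspaces of $\mathcal H_K$ of dimension at most $N$.

Thus $\mathcal E(\overline x)$ is the worst uniform error of kernel interpolation on the unit ball, and $\mathcal E(\overline x)\ge d_m$ for every set of $m$ centers.

**Definition 2** Let $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ with $k\ge1$, and let $\Theta$ be a disjoint union of $J<\infty$ copies of $\mathbb T^k$. A *parametrization of dimension $k$* of $X$ is a real analytic map $\chi:\Theta\to\mathbb R^n$ with $\chi(\Theta)=X$. We call $K$ *analytic* if it extends to a real analytic function near $X\times X$.

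The cube is parametrized by $(\cos\theta^1,\dots,\cos\theta^n)$. Every compact subanalytic set of dimension $k$ is the analytic image of a compact analytic manifold of dimension $k$ [7, Theorem 0.1]. Covering that manifold by coordinate cubes gives a parametrization. This includes balls, polytopes and compact analytic submanifolds.

Our first main result is proved in Sect. 3.

**Theorem 1** *Let $X$ have a parametrization of dimension $k$, and let $K$ be an analytic Mercer kernel on $X$ with $\dim\mathcal H_K=\infty$. There is a constant $C$ with the following property. For all $N\ge C$ and $0<\varepsilon\le1$ there is a probability measure on $X$ such that a sample $\overline x$ of $\lceil(1+\varepsilon)N\rceil$ independent points satisfies, with probability at least $1-N^{-2}$,*
$$\mathcal E(\overline x)\le d_N^{\,1-\gamma},\qquad \gamma=C\varepsilon^{-6}N^{-1/k}\log^3N.\tag{1.2}$$

**Example 1** On such sets the theorem applies to all kernels of infinite rank in [18]. These include Gaussians, inverse multiquadrics and kernels with singular spectral measure, such as $J_0(|x-y|)$ on a disc. With $\varepsilon=N^{-1/(7k)}$, both $\varepsilon$ and $\gamma$ tend to zero. Hence, if $\log(1/d_N)$ is regularly varying, $m$ suitably distributed independent centers achieve $\log\mathcal E(\overline x)/\log d_m\to1$ in probability.

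The general bounds for independent sampling use leverage scores or Christoffel functions and need about $N\log N$ points [1, 3, 9, 17]; see also the survey [13]. For analytic kernels this logarithm enters the exponent. If $d_N\approx e^{-cN^{1/n}}$, these bounds give $\exp(-c'(m/\log m)^{1/n})$, as do the fill distance estimates of order $e^{-c/h}$ [20, Chap. 11]. The logarithm can be removed with dependent or deterministic points, obtained by subsampling [10], sequential selection [8], volume sampling [5] or optimal designs [15]. For Sobolev spaces in the uniform norm, independent uniform points do need it [12]. For the Gaussian, Karvonen and Oates [11] treat arbitrary centers on the line and tensor grids, and point out the difficulty of scattered centers in several variables.

Our second main result is the inequality behind Theorem 1. It identifies the distribution and does not assume analyticity. Let $d\theta$ be the uniform probability measure on $\Theta$. Let $\mathcal T_\ell$ consist of the functions that are, on each torus, trigonometric polynomials of degree at most $\ell$ in each variable. Convolution with the Poisson kernel
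$$P_r(\theta)=\prod_{i=1}^k\frac{\sinh r}{\cosh r-\cos\theta^i}$$
acts on each torus separately and preserves constants. For a Mercer kernel on $\Theta$ and $\lambda>0$, the *leverage function* and the *effective dimension* are
$$\beta(\theta)=\langle(T+\lambda I)^{-1}K_\theta,K_\theta\rangle_K,\qquad N_\lambda=\int\beta\,d\theta,\qquad\text{where } T=\int K_\theta\otimes K_\theta\,d\theta .$$

**Theorem 2** *Let $K$ be a real or complex Hermitian Mercer kernel on $\Theta$. Suppose that $\lambda>0$ and $\ell\in\mathbb N$ satisfy*
$$\min_{p\in\mathcal T_\ell}\|f-p\|_\infty\le\sqrt\lambda\,\|f\|_K\qquad\forall f\in\mathcal H_K.\tag{1.3}$$
*Let $0<\varepsilon\le1$ and $m\ge3$ be such that*
$$r:=\frac{60k}{\varepsilon}\Big(\frac{10^4J\log^2m}{\varepsilon^4m}\Big)^{1/k}\le1.\tag{1.4}$$
*Draw $\theta_1,\dots,\theta_m$ independently from a probability density $\rho$ with*
$$m\rho\ge(1+\varepsilon)P_r*\beta,\qquad\rho\ge\varepsilon/2.\tag{1.5}$$
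*Then, with probability at least $1-m^{-2}$,*
$$\|f\|_\infty\le e^{\Lambda}\Big(\sqrt\lambda\,\|f\|_K+\max_j|f(\theta_j)|\Big)\qquad\forall f\in\mathcal H_K,\tag{1.6}$$
*where $\Lambda=C\varepsilon^{-6}(1+\ell m^{-1/k})\log^3m$ and $C$ depends only on $k$ and $J$.*

A density satisfying (1.5) exists once $m\ge(1+3\varepsilon)N_\lambda$. One draws from the leverage function, adds a small Cauchy perturbation, and mixes with the uniform distribution. For a translation-invariant kernel on $\mathbb T^k$ the function $\beta$ is constant, so uniform sampling qualifies whenever $m\ge(1+\varepsilon)N_\lambda$.

**Example 2** Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbb T^k$.

(1) Let $\Gamma\subset\{-\ell,\dots,\ell\}^k$ be arbitrary, let $m\ge(1+\varepsilon)|\Gamma|$, and assume (1.4). With probability at least $1-m^{-2}$, every $f$ with spectrum in $\Gamma$ satisfies $\|f\|_\infty\le2e^\Lambda\max_{j\le m}|f(\theta_j)|$. For fixed $\varepsilon$ and $|\Gamma|\ge c\ell^k$ we have $\Lambda=O(\log^3m)$. Compare [4, 9], where better conditioning is obtained with at least logarithmic oversampling.

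(2) Let $\alpha>0$ and $K(\theta,\theta')=\sum_{\nu\in\mathbb Z^k}e^{-2|\nu|^\alpha}e^{i\nu\cdot(\theta-\theta')}$. This kernel is not analytic when $\alpha<1$. If $\omega_k$ is the volume of the unit ball, then almost surely
$$\log\mathcal E(\{\theta_1,\dots,\theta_m\})\sim\log d_m\sim-(m/\omega_k)^{\alpha/k}.$$

*Proof* For (1), give the span of the exponentials the $L^2$ norm. Then (1.3) holds for every $\lambda$, and $N_\lambda\le|\Gamma|$. Take $\sqrt\lambda=e^{-\Lambda}/2$ in (1.6).

For (2), fix $\varepsilon$ and define $R$ by $(1+2\varepsilon)\omega_kR^k=m$. Put $\ell=\lceil R\rceil$ and $\lambda=\sum_{|\nu|>R}e^{-2|\nu|^\alpha}=e^{-(2+o(1))R^\alpha}$. The Schwarz inequality gives (1.3), and $N_\lambda\le\#\{|\nu|\le R\}+1\le m/(1+\varepsilon)$ for large $m$. Since $\Lambda=o(R^\alpha)$, the upper bound follows from the Borel–Cantelli lemma on letting $\varepsilon\to0$. For the lower bound, $d_m^2$ is at least the $(m+1)$th eigenvalue of $T$. □

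Theorem 3 in Sect. 3 shows that the power $N^{-1/k}$ in (1.2) cannot be improved. Theorem 4 in Sect. 4 treats samples from a distribution that is given in advance.

**Remark 1** The measure in Theorem 1 depends on $K$, $N$ and $\varepsilon$. We do not claim that the powers of $\varepsilon$ and $\log N$ are optimal. The kernel in Theorem 3 is not translation-invariant.

## 2 A Sampling Inequality for Functions in a RKHS

The proof of Theorem 2 needs three lemmas. The first majorizes $u_g:=\log^+|g|$ by a slowly varying function. Its factorization argument is classical; compare Rivlin [16].

**Lemma 1** (1) *If (1.3) holds and $\lambda\|g\|_K^2\le1$, then $u_g\le P_r*u_g+k\ell r+2$.*

(2) *If $u\ge0$ and $Q$ is a cube of side $s$ in one of the tori, then $\sup_QP_r*u\le e^{ks/r}\inf_QP_r*u$.*

*Proof* A positive trigonometric polynomial $G$ of degree at most $2\ell$ in one variable can be written as $c\prod_{j=1}^{4\ell}|1-a_je^{it}|$ with $|a_j|<1$. Convolution with $P_r$ turns $\log|1-ae^{it}|$ into $\log|1-e^{-r}ae^{it}|$. For $|z|\le1$,
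$$e^r|1-e^{-r}z|^2-|1-z|^2=(1-e^{-r})(e^r-|z|^2)\ge0.$$
Hence $\log G\le P_r*\log G+2\ell r$.

Choose $p\in\mathcal T_\ell$ with $|g-p|\le1$, and apply this to $G=1+|p|^2$ in each variable in turn. We get $\frac12\log G\le P_r*(\frac12\log G)+k\ell r$. Since $u_g-\frac12\log2\le\frac12\log G\le u_g+\frac12\log5$, part (1) follows.

Part (2) follows from $|\partial_i\log P_r|\le1/\sinh r\le1/r$. □

Let $\sigma$ be a probability measure on $\Theta$. A *weight* is a positive measurable function $w$ with $\log w$ bounded. Put
$$T_w=\int K_\theta\otimes K_\theta\,w\,d\sigma,\qquad D(w)=\log\det(I+T_w),\qquad\|f\|_w^2=\|f\|_K^2+\int|f|^2w\,d\sigma.$$
The reproducing kernel for $\|\cdot\|_w$ has diagonal
$$K^w(\theta)=\langle(I+T_w)^{-1}K_\theta,K_\theta\rangle_K=\sup\{|f(\theta)|^2:\|f\|_w\le1\},$$
which decreases as $w$ increases. The convexity used next is also a main tool in the theory of Fekete points [6].

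**Lemma 2** *For all weights $w,w'$,*
$$D(w')\ge D(w)+\int\log(w'/w)\,wK^w\,d\sigma,\tag{2.1}$$
$$D(w\vee w')+D(w\wedge w')\le D(w)+D(w').\tag{2.2}$$

*Proof* The derivative of $D$ at $w$ in a bounded direction $u$ is $\int uK^wd\sigma$. Fredholm's expansion reads
$$e^{D(w)}=\sum_{q\ge0}\frac1{q!}\int\det\big(K(z_i,z_j)\big)_{i,j\le q}\prod_{i\le q}w(z_i)\,d\sigma^{\otimes q}.$$
The determinants are nonnegative, so by Hölder's inequality $D$ is convex in $\log w$. This gives (2.1).

For $u\ge0$, the increment $D(w_0+u)-D(w_0)=\int_0^1\int uK^{w_0+tu}d\sigma\,dt$ decreases as $w_0$ increases. Taking $u=(w-w')^+$ and comparing $w_0=w'$ with $w_0=w\wedge w'$ gives (2.2). □

In the rest of this section $d\sigma=d\theta$ and $B=9J(2\ell+1)^k$.

**Lemma 3** *Assume (1.3). Let $A\ge1$ and let $h\ge0$ be bounded and measurable. Suppose that $g_1,\dots,g_q\in\mathcal H_K$ and $z_1,\dots,z_q\in\Theta$ satisfy*
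$$\lambda\|g_j\|_K^2\le1,\qquad|g_j|\le Ae^h,\qquad|g_j(z_i)|\le1\ \text{ for }i<j.$$
*Then*
$$\prod_{j=1}^q|g_j(z_j)|\le\big(6A\sqrt{qB}\big)^q\exp\int h\beta\,d\theta.$$

*Proof* Put $w=1/\lambda$ and $w'=e^{-2h}/\lambda$, so that $wK^w=\beta$. If $\lambda\|f\|_w^2\le1$, then (1.3) gives $p\in\mathcal T_\ell$ with $|f-p|\le1$ and $\|p\|_{L^2}\le2$. Hence $|f|\le1+2\sqrt{J(2\ell+1)^k}$, and so $\beta\le B$.

Let $\mathrm{Gr}_w$ be the Gram determinant of $g_1,\dots,g_q$ for the norm $\|\cdot\|_w$. The operator
$$(I+T_{w'})^{-1/2}(I+T_w)(I+T_{w'})^{-1/2}$$
is at least $I$, so its determinant dominates those of its compressions. By (2.1) and Hadamard's inequality,
$$\mathrm{Gr}_w\le e^{D(w)-D(w')}\mathrm{Gr}_{w'}\le e^{2\int h\beta}(2A^2/\lambda)^q.$$
The Schwarz inequality in the $q$th exterior power now yields
$$\big|\det(g_j(z_i))\big|\le\Big(\mathrm{Gr}_w\prod_iK^w(z_i)\Big)^{1/2}\le(2A^2B)^{q/2}e^{\int h\beta}.$$
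The same argument bounds every minor of $Z=(g_j(z_i))_{i,j}$, with $q$ replaced by the order of the minor.

Let $U$ be the strictly upper triangular part of $Z$. Then $\det(Z-U)=\prod_jg_j(z_j)$. This determinant is a signed sum of at most $4^q$ products of a minor of $Z$ and the complementary minor of $U$. The entries of $U$ have modulus at most one, so its minors are at most $q^{q/2}$ in modulus. Since $4\sqrt2\le6$, the lemma follows. □

The idea of the next proof is to classify functions by a coarse profile. If a function with a given profile is small on the whole sample, then before each point is drawn we can name a function with that profile which is small on the earlier points. This function is independent of the new point, and Lemma 3 limits the values obtained in this way.

*Proof of Theorem 2* Put
$$\kappa=1+\frac\varepsilon8,\qquad b=k\ell r+2+\log(6\sqrt{mB}),\qquad i_0=\Big\lceil\frac{9\log m}\varepsilon\Big\rceil+3,\qquad\Delta=2bi_0.$$
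Then $\kappa\ge e^{\varepsilon/9}$, $\kappa^2\le(1+\varepsilon)(1-\varepsilon/4)$ and $i_0\le13\varepsilon^{-1}\log m$. Since $\log B=O(\log m+\ell m^{-1/k})$, we have $\Delta\le\Lambda$ for a suitable $C$. We prove (1.6) with $\Delta$ in place of $\Lambda$. By continuity it is enough to consider $f$ in a countable dense subset $\mathcal D$ of $\mathcal H_K\setminus\{0\}$.

*Step 1: profiles.* Divide $\Theta$ into $M=J\lceil18\pi k/(\varepsilon r)\rceil^k$ equal cubes, of side at most $\varepsilon r/(9k)$. By (1.4),
$$M\le10^{-4}\varepsilon^4m/\log^2m.\tag{2.3}$$
Let $\mathcal G$ be the countable set of functions $g=e^{2bi}f/\|f\|_\infty$, with $f\in\mathcal D$ and $i\in\{1,\dots,i_0\}$, that satisfy $\lambda\|g\|_K^2\le1$. For any continuous $g$ write $\Phi(g)=\int u_g\,\rho\,d\theta$.

The *profile* of $g\in\mathcal G$ is the function $h_g$ that equals $b\lfloor b^{-1}\sup_QP_r*u_g\rfloor$ on each cube $Q$. Let $|h_g|$ be the sum of these integer parts over all cubes. Lemma 1 gives
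$$|g|\le Ae^{h_g}\quad\text{with }A=e^{b+k\ell r+2},\qquad h_g\le\kappa P_r*u_g.\tag{2.4}$$
Note that $6A\sqrt{mB}=e^{2b}$. In particular $A<e^{2b}\le\|g\|_\infty$, so $h_g\ne0$. Integrating the second inequality in (2.4) and using (1.5), we obtain
$$\int h_g\beta\,d\theta\le\frac{\kappa m}{1+\varepsilon}\Phi(g),\qquad\Phi(g)\ge\frac{\varepsilon b|h_g|}{2\kappa M}.\tag{2.5}$$

*Step 2: a single profile.* Call $g$ *hidden* if $|g(\theta_j)|\le1$ for all $j\le m$. Fix a profile $h$ for which the deterministic set
$$\mathcal G_h=\{g\in\mathcal G:h_g=h,\ \Phi(g)\le\kappa\Phi(e^{-2b}g)\}$$
is nonempty, and enumerate this set. Put $y=\inf_{g\in\mathcal G_h}\Phi(e^{-2b}g)\le\Delta$. By (2.5),
$$\int h\beta\,d\theta\le(1-\varepsilon/4)my,\qquad y\ge\frac{\varepsilon b|h|}{3M}.\tag{2.6}$$

For $j\le m$, let $g_j$ be the first member of $\mathcal G_h$ with $|g_j(\theta_i)|\le1$ for all $i<j$, and put
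$$\xi_j=\log^+|e^{-2b}g_j(\theta_j)|.$$
If there is no such member, put $\xi_j=\Delta$. Then $0\le\xi_j\le\Delta$. Since $g_j$ depends only on the earlier points, the conditional mean of $\xi_j$ given these points is at least $y$. For $s>0$, convexity therefore bounds the conditional mean of $e^{-s\xi_j/\Delta}$ by $\exp(-(s-s^2/2)y/\Delta)$. Markov's inequality with $s=\varepsilon/4$, followed by (2.6) and (2.3), gives
$$\mathbb P\Big\{\sum_j\xi_j\le(1-\varepsilon/4)my\Big\}\le\exp\Big(-\frac{\varepsilon^2my}{32\Delta}\Big)\le\exp\Big(-\frac{\varepsilon^3m|h|}{192\,i_0M}\Big)\le m^{-4|h|}.\tag{2.7}$$

Suppose that $\mathcal G_h$ has a hidden member. Then every $g_j$ exists. Apply Lemma 3 to the pairs $(g_j,\theta_j)$ with $\xi_j>0$. Because $6A\sqrt{mB}=e^{2b}$, it gives $\sum_j\xi_j\le\int h\beta\,d\theta$. By (2.6), the event in (2.7) occurs.

*Step 3: iteration.* There are at most $M^q\le m^q$ profiles with $|h|=q$. Hence, outside an event of probability at most $\sum_{q\ge1}m^{-3q}\le m^{-2}$,
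$$\Phi(g)>\kappa\Phi(e^{-2b}g)\qquad\text{for every hidden }g\in\mathcal G.\tag{2.8}$$

Assume (2.8), and suppose that some $f\in\mathcal D$ violates (1.6) with $\Delta$ in place of $\Lambda$. Then the functions $f_i=e^{2bi}f/\|f\|_\infty$, $1\le i\le i_0$, all belong to $\mathcal G$ and are hidden. By (2.8) and (2.5),
$$2bi_0\ge\Phi(f_{i_0})\ge\kappa^{i_0-1}\Phi(f_1)\ge\kappa^{i_0-2}\frac{\varepsilon b}{2M}.$$
With (2.3) this gives $\kappa^{i_0-2}\le4i_0M/\varepsilon\le m$. But $\kappa^{i_0-2}>m$ by the choice of $i_0$. This contradiction proves Theorem 2. □

## 3 The Random Subspace $\mathcal H_{K,\overline x}$ and Kolmogorov Widths

Let $K$ be analytic and let $\chi$ parametrize $X$. The map $f\mapsto f\circ\chi$ identifies $\mathcal H_K$ isometrically with the RKHS of $K(\chi(\theta),\chi(\theta'))$ on $\Theta$.

Put $F(\theta)=K_{\chi(\theta)}$. On each torus, the squared norm of the $\nu$th Fourier coefficient of $F$ is the $(\nu,-\nu)$th Fourier coefficient of this analytic kernel, so it decays exponentially in $|\nu|$. The partial sums $F_\ell$ of degree $\ell$ in each variable therefore satisfy
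$$\max_\theta\|F(\theta)-F_\ell(\theta)\|_K\le C_1e^{-c_1\ell}.\tag{3.1}$$
As $F_\ell$ takes values in a space of dimension at most $J(2\ell+1)^k$, it follows that
$$\log(1/d_N)\ge c_2N^{1/k}\qquad\text{for large }N.\tag{3.2}$$
This is the counterpart for widths of the covering number bound in [18].

*Proof of Theorem 1* Since $\dim\mathcal H_K=\infty$, we have $d_N>0$. If $\gamma\ge2$, then $d_N^{1-\gamma}\ge1/d_N\ge\max_x\|K_x\|_K$ for large $N$, and (1.2) is trivial. So assume $\gamma<2$, and put $m=\lceil(1+\varepsilon)N\rceil$. If $C$ is large enough, then $\varepsilon N\ge5$ and (1.4) holds with $\varepsilon/4$ in place of $\varepsilon$. Let $r$ be the corresponding radius.

Take $\lambda=d_N^2$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T$ satisfy
$$\sum_{j>N}\lambda_j=\min_{\dim W\le N}\int\operatorname{dist}(F(\theta),W)^2d\theta\le\lambda.$$
Hence $N_\lambda=\sum_j\lambda_j/(\lambda_j+\lambda)\le N+1$, and $(1+\varepsilon/4)N_\lambda\le(1+\varepsilon/2)N$. Define
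$$\rho=\frac{1+\varepsilon/4}{m}\,P_r*\beta+\Big(1-\frac{(1+\varepsilon/4)N_\lambda}{m}\Big).$$
This is a probability density, and its constant term is at least $\varepsilon/4$. So (1.5) holds with $\varepsilon/4$ in place of $\varepsilon$.

By (3.1), condition (1.3) holds with some $\ell\le C_2\log(1/d_N)$. By (3.2),
$$1+\ell m^{-1/k}\le C_3N^{-1/k}\log(1/d_N).$$
Thus $\Lambda\le\gamma\log(1/d_N)$ when $C$ is large. Take $x_j=\chi(\theta_j)$. Applying (1.6) to the functions in (1.1) gives (1.2). □

The loss in (1.2) is necessary, and it persists until the oversampling becomes logarithmic.

**Theorem 3** *There are an analytic Mercer kernel of infinite rank on $X=[-1,1]^n$ and infinitely many $N$ with the following property. For every probability measure on $X$ and every $m\le\frac18N\log N$, a sample $\overline x$ of $m$ independent points satisfies*
$$\mathcal E(\overline x)\ge d_{2N}^{\,1-N^{-1/n}/12}$$
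*with probability at least $1-2N^{-1/2}$.*

*Proof* For a large integer $q$ put $s=1/q$, $N=q^n$ and $\ell=N^4$. Divide $X$ into $N$ cubes of side $2s$. Let $S$ be the Chebyshev polynomial of degree $\ell$, and let $y(t)=1+(s^2-t^2)/2$. Then $|y(t)|\le1$ for $s\le|t|\le2$, and $S(y(0))\ge\frac12(1+s)^\ell\ge\frac12e^{\ell s/2}$. For the center $c$ of each cube put
$$G_c(x)=\prod_{i=1}^n\frac{S(y(x^i-c^i))}{S(y(0))}.$$
Each factor has modulus at most one on $X$, and $G_c(c)=1$.

Let $R$ be the reproducing kernel of the polynomials of degree at most $2\ell$ in each variable, for the $L^2$ norm of the product arcsine probability measure. Then $R(x,x)\le(4\ell+1)^n$. Define
$$K^{(q)}(x,x')=e^{-2\ell}\Big(\sum_cG_c(x)G_c(x')+e^{-\ell s/2}R(x,x')\Big).$$
Let $K$ be the sum of these kernels over a sequence of large $q$. Choose the sequence so sparse that, for each term, the earlier terms have total rank at most $N$ and the later terms have total diagonal at most $e^{-4\ell}$. Each $K^{(q)}$ is a polynomial of degree at most $2\ell$ in each variable, bounded by $e^{-\ell}$ on $X\times X$. By Bernstein's growth inequality the series converges uniformly in a complex neighborhood, so $K$ is analytic.

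Fix a term of the sequence. Realize the feature map of $K$ as the direct sum of those of its summands. Discarding the earlier terms and the $N$ functions $G_c$ gives
$$d_{2N}^2\le e^{-2\ell-\ell s/2}(4\ell+1)^n+e^{-4\ell}\le e^{-2\ell(1+s/6)}.\tag{3.3}$$

At least $N/2$ of the open cubes have probability at most $2/N$. Each of these contains no sample point with probability at least $(1-2/N)^m\ge N^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some open cube is empty with probability at least $1-2N^{-1/2}$.

Let $c$ be the center of an empty cube. For each $i$, let $u_i$ be the polynomial of least degree interpolating $S$ at those values $y(x_j^i-c^i)$ that lie in $[-1,1]$. Newton's formula and Markov's bound $|S^{(j)}|\le\ell^{2j}$ on $[-1,1]$ give $|u_i|\le(3\ell^2)^m$ on $[-1,3/2]$. Put
$$f(x)=\prod_{i=1}^n\frac{(S-u_i)(y(x^i-c^i))}{S(y(0))}.$$
Every sample point has a coordinate with $|x_j^i-c^i|\ge s$, so $f$ vanishes on $\overline x$. Since $\ell s\ge N^3$, we have $|f-G_c|\le2^ne^{-\ell s/3}$ on $X$ for large $q$. Consequently $f(c)\ge1/2$ and
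$$\|f\|_K\le\|G_c\|_K+\|f-G_c\|_K\le e^\ell+e^{\ell+\ell s/4}\,2^ne^{-\ell s/3}\le2e^\ell.$$
Thus $\mathcal E(\overline x)\ge e^{-\ell}/4$. By (3.3), this exceeds $d_{2N}^{1-s/12}$ for large $q$. □

## 4 Prescribed Distributions in Learning Theory

We now let $x_1,x_2,\dots$ be independent points from a given distribution $\rho$, and put
$$p_j(x)=\operatorname{dist}(K_x,\mathcal H_{K,\{x_1,\dots,x_j\}})^2.$$
This is also the posterior variance in noise-free Gaussian process regression. For $t>0$ consider the equation
$$s(x)=\Big\langle\Big(I+t\int_X\frac{K_y\otimes K_y}{s(y)}\,d\rho(y)\Big)^{-1}K_x,K_x\Big\rangle_K.\tag{4.1}$$
It is a noise-free form of the mean-field equation that Malzahn and Opper [14] obtained by the replica method.

**Theorem 4** *Let $X$ be parametrized by a single torus, and let $\rho$ be the image of a bounded, almost everywhere positive probability density on that torus. Let $K$ be analytic, with $\dim\mathcal H_K=\infty$ and $K(x,x)>0$ on $X$. Then (4.1) has a unique positive continuous solution $s_t$. For each fixed $0<\varepsilon<1$,*
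$$\frac1{\log(1/d_m)}\int_X\Big(\log^+\frac{p_m}{s_{(1-\varepsilon)m}}+\log^+\frac{s_{(1+\varepsilon)m}}{p_m}\Big)d\rho\longrightarrow0\tag{4.2}$$
*in probability as $m\to\infty$. The same holds when $p_m$ and $s_{(1\pm\varepsilon)m}$ are replaced by their maxima over $X$.*

Every bounded, almost everywhere positive density on a cube is allowed.

We work on $\mathbb T^k$, write $\rho$ also for the measure there, and use the notation of Lemma 2 with $\sigma=\rho$. Then (4.1) reads $s=K^{t/s}$. By (3.1), $F$ extends to a bounded holomorphic map on a periodic strip $\Omega=\{z:\max_i|\operatorname{Im}z^i|<\tau\}$. Multiplying $K$ by a constant does not affect the theorem, so we assume $\|F\|_K\le1$ on $\Omega$. For every contraction $A$, the function $\log\|AF\|_K^2$ is then nonpositive and plurisubharmonic on $\Omega$. Both $\log p_j$ and $\log K^w$ are restrictions of such functions.

Let $\mathcal V$ be the set of plurisubharmonic $v\le0$ on $\Omega$ with $\max_{\mathbb T^k}v\ge-3$.

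**Lemma 4** *Let $0<\delta<1$.*

(1) *There is a continuous $\eta>0$ with $1-\delta\le\int\eta\,d\theta\le1$ such that $v\le\eta*v$ on $\mathbb T^k$ for every plurisubharmonic $v\le0$ on $\Omega$.*

(2) *There is a finite set of continuous functions on $\mathbb T^k$ which contains, for each $v\in\mathcal V$, a majorant $\psi$ with $\int(\psi-v)\,d\rho\le\delta$. In particular, $\mathcal V$ is uniformly integrable with respect to $\rho$.*

*Proof* Let $k=1$ and $0<|y|<\tau$. Harmonic majorization in the half of the strip containing $x+iy$ gives $v(x+iy)\le(\omega_y*v)(x)$. Here $\omega_y$ is the density of harmonic measure on the real circle. It is positive and continuous, with integral $1-|y|/\tau$. Insert this bound in the sub-mean inequality on a small circle around $x$. Since $v\le0$, we may discard two short arcs around the real axis. This proves (1) for $k=1$. In general, take the product kernel and argue one variable at a time.

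Evaluating (1), with one fixed kernel, at a maximum point gives
$$\int|v|\,d\theta\le C\,\big|\max_{\mathbb T^k}v\big|.\tag{4.3}$$
Hence the functions $\eta*v$, $v\in\mathcal V$, are bounded and equicontinuous, and $\int(\eta*v-v)\,d\theta\le3C\delta$. The integrand is nonnegative and $\rho$ has bounded density. After decreasing $\delta$, part (2) follows from the Arzelà–Ascoli theorem. □

The next proof uses the normalization behind Tyler's scatter estimator [19].

**Lemma 5** *Equation (4.1) has a unique positive continuous solution $s_t$. The weight $w_t=t/s_t$ minimizes $\Psi_t(w)=D(w)-t\int\log w\,d\rho$. For $m\in\mathbb N$ we have $\max s_m\ge d_m^2/(m+1)$.*

*Proof* Choose a subspace $E\subset\mathcal H_K$ of finite dimension $q>t$ whose members have no common zero. Let $u(\theta)$ be the projection of $F(\theta)$ onto $E$. Consider $\int\log\langle Au,u\rangle\,d\rho$ for positive operators $A$ on $E$ with $\det A=1$. By (4.3), this integral is at least $\log\|A\|-C_E$, so it attains its minimum. At a minimizer,
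$$\int\frac{u\otimes u}{\langle Au,u\rangle}\,d\rho=\frac1qA^{-1}.$$
Put $s=a\langle Au,u\rangle$ with $a>0$. On $E$, the squared norm $\|\cdot\|_{t/s}^2$ is given by $I+\frac t{aq}A^{-1}$, which is at most $a^{-1}A^{-1}$ for small $a$. Thus $K^{t/s}\ge s$. The map $s\mapsto K^{t/s}$ is monotone and bounded by $K(x,x)$, so its iterates increase to a solution. The right side of (4.1) shows that the solution is continuous.

Suppose that $s,s'$ are solutions with $c=\max(s/s')>1$. Then
$$\|f\|_{t/s}^2\ge c^{-1}\|f\|_{t/s'}^2+(1-c^{-1})\|f\|_K^2.$$
All these norms are equivalent, so $s\le c's'$ for some $c'<c$, a contradiction. This proves uniqueness. Minimality follows from (2.1), because $w_tK^{w_t}=t$.

Finally, $\operatorname{tr}T_{w_m}(I+T_{w_m})^{-1}=m$, so the $(m+1)$th eigenvalue of $T_{w_m}$ is at most $m$. If $W$ is spanned by its first $m$ eigenvectors, then $s_m\ge\operatorname{dist}(F,W)^2/(m+1)$. □

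*Proof of Theorem 4* Put $L=\log(1/d_m)$. By (3.2), $\log m=o(L)$. For large $m$, the functions $L^{-1}\log p_j$ with $j\le m$ and $L^{-1}\log s_m$ belong to $\mathcal V$. In particular $G=(K(x_i,x_j))_{i,j\le m}$ is almost surely invertible.

*Step 1: a determinant identity.* Let $V$ be the space of functions vanishing at $x_1,\dots,x_m$. Let $D_V(w)\ge0$ be the logarithm of the determinant of the compression of $I+T_w$ to $V$. Define $p_j^w$ like $p_j$, using the norm $\|\cdot\|_w$. The kernel matrix for this norm has determinant $\prod_{j<m}p_j^w(x_{j+1})$. By Jacobi's identity for complementary minors, its ratio to $\det G$ is $e^{D_V(w)-D(w)}$. Hence
$$\log\det G=D(w)-D_V(w)+\sum_{j=0}^{m-1}\log p_j^w(x_{j+1}).\tag{4.4}$$

*Step 2: a near minimizer.* Fix $\delta$, and consider the finitely many weights $w=e^{-L\psi}$ provided by Lemma 4(2). Since $p_j/(1+\max w)\le p_j^w\le p_j$, the functions $L^{-1}\log p_j^w$ differ from members of $\mathcal V$ by uniformly bounded amounts. They are therefore uniformly integrable. Truncation and orthogonality of martingale differences give
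$$\frac1{Lm}\sum_{j<m}\Big(\log p_j^w(x_{j+1})-\int\log p_j^w\,d\rho\Big)\longrightarrow0$$
in probability. The same holds with $s_m$ in place of $p_j^w$. We work on the event, of probability tending to one, that all these quantities have modulus at most $\delta$.

Choose the $\psi$ assigned to $L^{-1}\log p_m$. Then $wp_m\le1$, so the compression of $T_w$ to $V$ has trace $\int wp_m\,d\rho\le1$. It follows that $D_V(w)\le1$ and $p_j^w\ge p_m^w\ge p_m/2$. For large $m$, (4.4) gives
$$\log\det G\ge D(w)-1+m\int\log(p_m/2)\,d\rho-\delta Lm\ge\Psi_m(w)-3\delta Lm.$$
On the other hand, (4.4) with the weight $w_m$, together with $p_j^{w_m}\le s_m$, gives
$$\log\det G\le D(w_m)+m\int\log s_m\,d\rho+\delta Lm\le\Psi_m(w_m)+2\delta Lm.$$
Thus
$$\Psi_m(w)\le\min\Psi_m+5\delta Lm.\tag{4.5}$$

*Step 3: comparison.* Let $t=(1+\varepsilon)m$ and $a=\int\log^+(w/w_t)\,d\rho$. The minimality of $w_t$, (2.2) and (4.5) give in turn
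$$ta\le D(w\vee w_t)-D(w_t)\le D(w)-D(w\wedge w_t)\le ma+5\delta Lm.$$
Similarly, for $t=(1-\varepsilon)m$ and $a'=\int\log^+(w_t/w)\,d\rho$,
$$ma'-5\delta Lm\le D(w\vee w_t)-D(w)\le D(w_t)-D(w\wedge w_t)\le ta'.$$
Hence $a,a'\le5\delta L/\varepsilon$. Moreover $\int|\log(wp_m)|\,d\rho\le\delta L$, and $\log t=o(L)$ for both values of $t$. Since $\delta$ is arbitrary, (4.2) follows.

*Step 4: maxima.* Let $v\le0$ be plurisubharmonic on $\Omega$ and let $-4\le c\le0$. Lemma 4(1) gives
$$\max_{\mathbb T^k}v\le c+4\delta+(\max\eta)\int(v-c)^+d\theta.$$
Here $0\le(v-c)^+\le4$, and $d\theta$ is absolutely continuous with respect to $\rho$. So $(\max v-c)^+$ tends to zero, uniformly in $v$ and $c$, as $\int(v-c)^+d\rho\to0$.

Apply this first with $v=L^{-1}\log s_{(1+\varepsilon)m}$ and $c=L^{-1}\log\max p_m\ge-2$. Then apply it with $v=L^{-1}\log p_m$ and $c=\max\{-4,L^{-1}\log\max s_{(1-\varepsilon)m}\}$. In the second case $\max v\ge-2$ forces $c>-4$ with probability tending to one. Together with (4.2), this proves the statement about maxima. □
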